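\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Stochastic Differential Games of Impulse Control and Stopping\\
without Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

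\begin{document}
\maketitle

\begin{abstract}
This paper gives a short treatment of the finite-horizon zero-sum game, studied by Mguni,
in which one player moves a diffusion by impulses and the other stops it. For Lipschitz
dynamics, bounded continuous payoffs and impulse costs bounded away from zero, we show by
pasting Snell envelopes that the game has a value, whatever the Borel region of play. We
then show that the value is the unique bounded viscosity solution of a double obstacle
quasi-variational inequality, under three further conditions: continuity of the data in
time, regularity of the boundary (automatic on the whole space), and either a coercive
cost or bounded and uniformly regular data. Examples show that this second statement is
false if any one of the three is omitted. The proofs use no dynamic programming principle,
no a priori regularity of the value and no Crandall--Ishii lemma.
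\end{abstract}

\section{Introduction}

The subject of this paper is a zero-sum game played on a diffusion. One player may displace
the state at times of his choosing, and pays at least a fixed fee each time. The other
decides when play ends and collects the accumulated cost. Motivated by lifetime ruin under
transaction costs, Mguni \cite{Mguni} formulated this game with non-anticipative strategies.
His main result states that the game has a value, and that the value is the unique viscosity
solution of a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation with two obstacles.

Games with stopping and impulses go back to Stettner \cite{Stettner}. Basu and Stettner
\cite{BS} treat discounted impulse games for Feller processes through a sequence of Dynkin
games. For diffusions, Cosso \cite{Cosso} and El Asri and Mazid \cite{EM} give viscosity
characterisations when both players use impulses. Campi and De Santis \cite{CD} prove a
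verification theorem for a nonzero-sum game between an impulse controller and a stopper.
The closest later work on the zero-sum game is that of Perninge \cite{P1,P2}, which rests on
control randomisation and backward SDEs with constrained jumps. It allows features absent
here, such as state-dependent costs and nonlinear drivers, and its equation
\cite[Theorem 2.14]{P2} takes the two obstacles in the opposite order.

The usual route to such theorems comes from Fleming and Souganidis \cite{FS} and is the one
taken in \cite{Cosso,EM,Mguni}. One estimates the regularity of the upper and lower values,
proves a dynamic programming principle for each, deduces their viscosity properties, and
finishes with a comparison theorem based on the Crandall--Ishii lemma. The stochastic Perron
method \cite{BSirbu} removes the dynamic programming principle, but still needs the
comparison theorem.

A second route is verification. It is much shorter, but asks for a smooth solution, which a
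degenerate equation with obstacles need not have. \'Swi\k{e}ch \cite{Swiech} showed, for
games with continuous controls, that one can verify with a regularised viscosity solution
instead. In the present game the differential operator is linear and impulses act by
translation. This makes the regularisation simple enough to apply to functions that are
only semicontinuous.

\section{Contribution}

We prove the two statements by two independent arguments.

The existence of the value needs no equation. Each fixed control has a nearly optimal
stopping time. The stopper ends the game as soon as \emph{some} control consistent with what
she has seen would have been stopped. This adapts a device from robust optimal stopping, the
essential infimum of optimal times over a family stable under pasting; see
Trevi\~no-Aguilar \cite[Proposition 3.1]{Trevino}, who extends Karatzas and Kou \cite{KK},
and Bayraktar and Yao \cite{BY}. Here the control changes the path rather than the measure,
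so the infimum is restricted to consistent controls and yields a strategy.

For the equation, one smoothing lemma and It\^o's formula place every subsolution below the
value $V$ and every supersolution above it. Perron's method \cite{Ishii87} provides a
subsolution $U$ whose lower semicontinuous envelope $U_*$ is a supersolution, in a slightly
relaxed sense. The chain
\[
U\le V\le U_*\le U
\]
then gives continuity and the viscosity property, while comparison and uniqueness are
already contained in the two bounds. The smoothing combines sup-convolution and
mollification, as in \cite{Ishii95,Swiech,BN}, with Krylov's idea of shaking the
coefficients \cite{Krylov}.

Apart from standard stochastic calculus, we use just two outside results: the existence of
the Snell envelope and Alexandrov's theorem. Both are stated where they are needed.

\section*{The Dynamics}

Fix $T>0$ and an $m$-dimensional Brownian motion $B$ with its augmented filtration $(\F_s)$.
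Let $\cZ\subset\R^p$ be a nonempty Borel set of impulses and $A\subset\R^p$ a Borel set, the
region of play. Given a starting point $z_0=(t_0,x_0)$ and an impulse control
$u=(\tau_j,\xi_j)_{j\ge1}$ of player I, the state is the right-continuous solution of
\[
X_s=x_0+\int_{t_0}^s\mu(r,X_r)\,dr+\int_{t_0}^s\sigma(r,X_r)\,dB_r+\sum_{\tau_j\le s}\xi_j ,
\qquad s\in[t_0,T].
\]
Put $Z_s=(s,X_s)$ and $\tau_S=T\wedge\inf\{s\ge t_0:X_s\notin A\}$. If player II stops at
time $s$, player I pays her
\[
H^u_s=\int_{t_0}^{s\wedge\tau_S}f(Z_r)\,dr+\sum_{\tau_j\le s\wedge\tau_S}c(\tau_j,\xi_j)
+G(Z_{s\wedge\tau_S}).
\]
The payoff for a stopping time $\rho$ is $J(u,\rho)=\E H^u_\rho\in(-\infty,\infty]$. We
suppress its dependence on $z_0$.

\section*{Standing Assumptions}

The following hold throughout.
\begin{itemize}
\item[A.1.] The coefficients $\mu,\sigma$ are Borel and, uniformly in $t$, they are
$L$-Lipschitz and of linear growth in $x$.
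\item[A.2.] The functions $f$ and $G$ are bounded and continuous.
\item[A.3.] The cost $c:[0,T]\times\cZ\to\R$ is Borel, and $c\ge\lambda$ for some $\lambda>0$.
\end{itemize}
A.1 and A.3 follow from the hypotheses listed in \cite{Mguni}, and A.2 is used there in the
proofs of Propositions 4.4 and 4.5. We do not need $f,G$ to be Lipschitz or $c$ to be
monotone in time. On subadditivity of $c$, see Remark \ref{rem:strict}.

For the HJBI equation only, we need three more conditions. Put $E=[0,T]\times\R^p$ and
$D=[0,T)\times A$. For $z=(t,x)\in E$, let $Z^z$ and $\tau^z$ denote $Z$ and $\tau_S$ when
the process starts at $z$ and no impulses are made.
\begin{itemize}
\item[B.1.] The coefficients $\mu,\sigma$ are continuous. For each $r>0$ the functions
$c(\cdot,\xi)\wedge r$, $\xi\in\cZ$, are equicontinuous on $[0,T]$.
\item[B.2.] The set $A$ is open, and $\E[\tau^z-t]\to0$ as $z$ tends to any point of
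$E\setminus D$.
\item[B.3.] At least one of the following holds:
\begin{itemize}
\item[(a)] for each $r$ the set $\{\xi\in\cZ:\inf_tc(t,\xi)\le r\}$ is bounded;
\item[(b)] $\mu,\sigma,f,G$ are bounded and uniformly continuous, and $\E[\tau^z-t]\to0$
uniformly as $\dist(z,E\setminus D)\to0$.
\end{itemize}
\end{itemize}
If $A=\R^p$ then $\tau^z=T$, so the requirements on $\tau^z$ hold automatically. Case (a)
covers bounded $\cZ$, and also fixed plus proportional costs.

\section*{Notation}

We write $z+\xi=(t,x+\xi)$ and $E_R=\{(t,x)\in E:|x|\le R\}$, with $E_\infty=E$. The norm
$|\cdot|$ is Euclidean, for matrices too, and $\|\cdot\|$ is the supremum norm. The upper and
lower semicontinuous envelopes of a function $U$ on $E$ are $U^*$ and $U_*$. With $\nabla$
and $\nabla^2$ acting on $x$, the space-time generator and the intervention operator are
\[
\Lambda\phi=\partial_t\phi+\langle\mu,\nabla\phi\rangle
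+\tfrac12\operatorname{tr}(\sigma\sigma^{\top}\nabla^2\phi),
\qquad
\M\phi(z)=\inf_{\xi\in\cZ}\,[\phi(z+\xi)+c(t,\xi)].
\]

\section{Statement of Main Results}

Theorem \ref{thm:value} shows that under A.1--A.3 the game has a value $V$, for every Borel
set $A$. This is Theorem 4.1 of \cite{Mguni}.

Theorem \ref{thm:pde} shows that if B.1--B.3 also hold, then $V$ is the unique bounded
viscosity solution of
\begin{equation}\label{eq:hjbi}
\begin{aligned}
\max\{\min[-\Lambda V-f,\;V-G],\;V-\M V\}&=0&&\text{in }D,\\
\max\{V-G,\;V-\M V\}&=0&&\text{in }E\setminus D,
\end{aligned}
\end{equation}
and that this equation has a comparison principle. The second line is the boundary condition
in the form given in the appendix of \cite{Mguni}. It replaces $V=G$ because an impulse may
be made at the last instant.

Conditions B.1--B.3 are not listed in \cite{Mguni}, but the viscosity statement is false
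under the hypotheses of that paper alone. In Examples \ref{ex:1}--\ref{ex:3} those hypotheses
hold, together with any two of B.1--B.3, and $V$ is not even continuous. We do not claim that
B.1--B.3 are the weakest conditions that repair the statement.

\section*{Organisation}

The rest of this section defines controls and strategies. Section \ref{sec:value} proves
that the value exists, and Section \ref{sec:visc} treats the equation. The examples are in
the appendix.

\section*{Definitions}

\begin{definition}
Let $\cT$ be the set of stopping times with values in $[t_0,T]$. An \emph{admissible control}
consists of stopping times $\tau_1\le\tau_2\le\cdots$ with values in
$[t_0,T]\cup\{\infty\}$, almost surely only finitely many of them finite, and of
$\F_{\tau_j}$-measurable impulses $\xi_j\in\cZ$. These controls form the set $\cU$. Those
whose total cost $\sum_{\tau_j\le T}c(\tau_j,\xi_j)$ is integrable form $\cU_0$.
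\end{definition}

For $u,v\in\cU$, let $d(u,v)$ be the first time $s$ at which the lists of pairs
$(\tau_j,\xi_j)$ with $\tau_j\le s$ differ, or $\infty$ if they never do. This is a stopping
time, and pathwise uniqueness gives
\begin{equation}\label{eq:local}
H^u_s=H^v_s\qquad\text{for }s<d(u,v).
\end{equation}
Relations between random variables are understood almost surely.

\section*{Strategies}

\begin{definition}\label{def:strat}
Let $\tau\in\cT$. Controls $u,v$ \emph{agree on} $[t_0,\tau]$ if $\tau<d(u,v)$. Stopping
times $\rho,\rho'$ \emph{agree on} $[t_0,\tau]$ if $\rho\wedge\tau=\rho'\wedge\tau$. A map
$\alpha:\cT\to\cU$ or $\beta:\cU\to\cT$ is a \emph{non-anticipative strategy} if, for every
$\tau\in\cT$, arguments that agree on $[t_0,\tau]$ have images that agree on $[t_0,\tau]$.
\end{definition}

As in \cite{FS}, no $\sigma$-field is placed on the sets of controls. Agreement of stopping
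times is not spelled out in \cite{Mguni}. Our reading says that player I cannot answer the
decision to stop with one more impulse. If he could, the game would in general have no value
(Example \ref{ex:4}).

\section{Preliminaries and Existence of the Value}\label{sec:value}

\section*{Value Functions}

With $\alpha,\beta$ ranging over non-anticipative strategies, and with the signs used in
\cite{Mguni}, set
\begin{gather*}
V^-(z_0)=\inf_\alpha\sup_{\rho\in\cT}J(\alpha(\rho),\rho),\qquad
V^+(z_0)=\sup_\beta\inf_{u\in\cU}J(u,\beta(u)),\\
V(z_0)=\inf_{u\in\cU}\sup_{\rho\in\cT}J(u,\rho).
\end{gather*}
Since $c>0$ and player I may do nothing, $|V|\le T\|f\|+\|G\|$.

\begin{theorem}\label{thm:value}
Under A.1--A.3, and for any Borel set $A$, we have $V^-=V^+=V$ on $E$.
\end{theorem}

Fix $z_0$ and $\eps>0$. For $v\in\cU_0$ the process $H^v$ is adapted, right-continuous and
bounded below, with $\E\sup_s|H^v_s|<\infty$. Such a process has a \emph{Snell envelope}
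\cite[Appendix D]{KS}: a right-continuous supermartingale $Y^v\ge H^v$ such that
\begin{equation}\label{eq:snell}
Y^v_\theta=\esssup_{\rho\in\cT,\ \rho\ge\theta}\E[H^v_\rho\mid\F_\theta]\quad(\theta\in\cT),
\qquad \E Y^v_{t_0}=\sup_{\rho\in\cT}J(v,\rho).
\end{equation}
Let $\rho^v=\inf\{s\ge t_0:Y^v_s\le H^v_s+\eps\}$. Then $\rho^v\le T$, and the inequality
$Y^v\le H^v+\eps$ holds at $\rho^v$ by right-continuity. We include the short proof of a
classical fact.

\begin{lemma}\label{lem:eps}
For every $v\in\cU_0$ we have $\sup_\rho J(v,\rho)\le J(v,\rho^v)+\eps$.
\end{lemma}

\begin{proof}
Choose $\rho_i$ with $\E H^v_{\rho_i}\to\E Y^v_{t_0}$. Since $Y^v>H^v+\eps$ before $\rho^v$,
optional sampling gives $\E H^v_{\rho_i}\le\E Y^v_{t_0}-\eps\,\PP(\rho_i<\rho^v)$. Hence
$\PP(\rho_i<\rho^v)\to0$, and
\[
\E Y^v_{t_0}=\lim_i\E H^v_{\rho_i\vee\rho^v}\le\E Y^v_{\rho^v}\le\E H^v_{\rho^v}+\eps .
\qedhere
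\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
The stopping times $\rho$ and $T$ agree on $[t_0,\rho]$. So
$J(\alpha(\rho),\rho)=J(\alpha(T),\rho)$ for every strategy $\alpha$, by \eqref{eq:local}.
Since constant maps are strategies, $V^-=V$. Clearly $V^+\le V$. It remains to find a
strategy that guarantees $V(z_0)-\eps$ to player II.

\emph{The strategy.} For $u\in\cU$ and $v\in\cU_0$ define
\[
\rho^v_u=\begin{cases}\rho^v&\text{if }\rho^v<d(u,v),\\ \infty&\text{otherwise,}\end{cases}
\qquad\qquad
\beta(u)=T\wedge\essinf_{v\in\cU_0}\rho^v_u .
\]
Each $\rho^v_u$ is a stopping time, and an essential infimum is the infimum of a countable
subfamily. Thus $\beta(u)\in\cT$. Before time $d=d(u,u')$, a control coincides with $u$
exactly as long as it coincides with $u'$. Hence $\rho^v_u\wedge d=\rho^v_{u'}\wedge d$ for
all $v$, and
\begin{equation}\label{eq:na}
\beta(u)\wedge d(u,u')=\beta(u')\wedge d(u,u').
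\end{equation}
In particular $\beta$ is non-anticipative.

\emph{The guarantee.} We claim that $J(u,\beta(u))\ge V(z_0)-\eps$ for every $u$. We may
assume the left side is finite. By \eqref{eq:na} and \eqref{eq:local}, deleting the impulses
strictly after $\beta(u)$ changes neither $\beta(u)$ nor the payoff. So we may assume
$u\in\cU_0$. Choose $v_1=u,v_2,v_3,\ldots$ in $\cU_0$ such that
\[
\theta_n:=\min_{i\le n}\rho^{v_i}_u\downarrow\beta(u),
\]
and note that $\theta_n\le\rho^u\le T$.

Fix $n$, and let $\Omega_i\in\F_{\theta_n}$ be the event that $i$ is the first index
attaining this minimum. On $\Omega_i$ we have $\theta_n=\rho^{v_i}<d(u,v_i)$. Let $w$ be equal
to $v_i$ on $\Omega_i$, for $i\le n$. This control follows $u$ up to and including time
$\theta_n$, when $i$ becomes known, and follows $v_i$ afterwards. Hence $w\in\cU_0$. By
\eqref{eq:local} and \eqref{eq:snell}, on $\Omega_i$,
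\[
Y^w_{\theta_n}=Y^{v_i}_{\theta_n}\le H^{v_i}_{\theta_n}+\eps=H^w_{\theta_n}+\eps .
\]
Therefore $\rho_n:=\rho^w\le\theta_n<d(u,w)$, and so $\rho_n=\rho^w_u\ge\beta(u)$. By Lemma
\ref{lem:eps} and \eqref{eq:local},
\[
V(z_0)\le\E H^w_{\rho_n}+\eps=\E H^u_{\rho_n}+\eps .
\]
Since $\beta(u)\le\rho_n\le\theta_n\downarrow\beta(u)$, the claim follows from
right-continuity of $H^u$ and dominated convergence.
\end{proof}

\begin{remark}\label{rem:strict}
In \cite{Mguni} the times $\tau_j$ increase strictly and $c$ is subadditive in $\xi$, so that
sums of impulses are impulses. Merging simultaneous impulses then leaves $X$ unchanged and
does not increase the cost. Thus $V$ is the same for this smaller class of controls, and
$\beta$ restricts to it. Both of our theorems therefore hold under that convention too.
\end{remark}

\section{The Viscosity Characterisation}\label{sec:visc}

The scheme has three steps:
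\begin{itemize}
\item[(i)] replace a semicontinuous function by a smooth one with almost the same properties;
\item[(ii)] use It\^o's formula to compare subsolutions and supersolutions with $V$;
\item[(iii)] apply these bounds to the largest subsolution.
\end{itemize}
A $C^{1,2}$ function $\psi$ \emph{touches $U$ from above} at $z$ if $\psi(z)=U(z)$ and
$\psi\ge U$ near $z$ in $E$. Touching from below is defined symmetrically. Written out, the
viscosity inequalities for \eqref{eq:hjbi} read as follows.

\begin{definition}
A bounded upper semicontinuous $U:E\to\R$ is a \emph{subsolution} if $U\le\M U$ and, at every
$z$ with $U(z)>G(z)$, we have $z\in D$ and $\Lambda\psi(z)+f(z)\ge0$ for all $\psi$ touching
$U$ from above at $z$.

A bounded lower semicontinuous $W:E\to\R$ is a \emph{supersolution} if, at every $z$ with
$W(z)<\M W(z)$, we have $W(z)\ge G(z)$ and, when $z\in D$, also $\Lambda\psi(z)+f(z)\le0$ for
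all $\psi$ touching $W$ from below at $z$. It is a \emph{relaxed supersolution} if this is
required only where $W(z)<(\M W)_*(z)$.

A \emph{viscosity solution} is both a subsolution and a supersolution; in particular it is
continuous.
\end{definition}

Every supersolution is a relaxed one, and the converse holds if $\M W$ is continuous.

\begin{theorem}\label{thm:pde}
Assume A.1--A.3 and B.1--B.3. Then $V$ is a viscosity solution of \eqref{eq:hjbi}, and
$U\le V\le W$ for every subsolution $U$ and every supersolution $W$. In particular $V$ is the
only bounded viscosity solution.
\end{theorem}

We assume B.1--B.3 for the rest of this section. The letter $R$ denotes a finite radius or,
under B.3(b), possibly $\infty$. In either case $\mu,\sigma,f,G$ are bounded and uniformly
continuous on $E_{R+1}$.

In the smoothing lemma, each point $z$ receives a nearby point $z'$. The smooth function
inherits at $z$ the properties that the original function has at $z'$.

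\begin{lemma}[Smoothing]\label{lem:smooth}
Let $U:E\to\R$ be bounded and upper semicontinuous. Let $\Gamma\subset E$ be such that
$\Lambda\psi+f\ge0$ at every point of $\Gamma$ at which a function $\psi$ touches $U$ from
above. Given $R$ and $\eta\in(0,1)$, there is a smooth $\phi$ on $E$ with bounded
derivatives, $\|\phi\|\le\|U\|+1$ and $\phi\ge U-\eta$, with the following property. For each
$z\in E$ there is $z'\in E$ such that $|z-z'|<\eta$ and
\begin{itemize}
\item[(i)] $\phi(z)\le U(z')+\eta$;
\item[(ii)] for all $y\in E$ close enough to $z'$, and then for all $\xi\in\R^p$,
\[
\phi(z+\xi)-\phi(z)\ge U(y+\xi)-U(z')-\eta ;
\]
\item[(iii)] if $z\in E_R$ and $z'\in\Gamma$, then $\Lambda\phi(z)+f(z)\ge-\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $K=1+2L+2L^2$. We choose parameters $a\ge1$, then $b\ge a$, then
$\delta<b^{-1/2}$. Put $k(t)=ae^{-Kt}$. For $z_1=(t_1,x_1)$ in the strip
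$-b^{-1/2}<t_1<T+b^{-1/2}$ and $z'=(t',x')\in E$, set
\[
P(z_1,z')=\tfrac12k(t_1)|x_1-x'|^2+\tfrac12b|t_1-t'|^2,\qquad
w(z_1)=\max_{z'\in E}\,[U(z')-P(z_1,z')].
\]
Testing with the point of $E$ nearest to $z_1$ shows that $|w|\le\|U\|+1$, that $w\ge U$ on
$E$, and that $P(z_1,z')\le2\|U\|+1$ for every maximiser $z'$. So maximisers satisfy
\begin{equation}\label{eq:near}
|x_1-x'|\le Ca^{-1/2},\qquad |t_1-t'|\le Cb^{-1/2},
\end{equation}
with $C$ independent of $a,b$. Locally, then, $w$ is a supremum of functions whose first and
second derivatives are bounded by a constant that does not depend on the location. Hence $w$
is Lipschitz and semiconvex.

Let $\phi$ be the convolution of $w$ with a smooth probability density vanishing outside the
ball of radius $\delta$. For $\delta$ small,
\begin{equation}\label{eq:close}
|\phi(z)-w(z_1)|\le\eta/3\qquad\text{whenever }z\in E,\ |z-z_1|<\delta .
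\end{equation}
The stated bounds on $\phi$ follow. Given $z\in E$, consider all pairs $(z_1,z')$ such that
$|z_1-z|<\delta$ and $z'$ is a maximiser for $w(z_1)$. \emph{Choose a pair with
$z'\notin\Gamma$ if there is one}, and any pair otherwise. By \eqref{eq:near} we can fix $a$
so large that all pairs satisfy $|z-z'|<\eta$, and also $|f(z)-f(z')|\le\eta/2$ when
$z\in E_R$.

Property (i) follows from \eqref{eq:close} and $w(z_1)\le U(z')$. Since $P$ is invariant
under translations in space,
\[
w(z_1+\xi)-w(z_1)\ge U(y+\xi)-U(z')-[P(z_1,y)-P(z_1,z')].
\]
The bracket is below $\eta/3$ for $y$ near $z'$, so \eqref{eq:close} gives (ii).

\emph{Proof of (iii).} In this case all the pairs have $z'\in\Gamma$. Let $\Lambda^z$ be
$\Lambda$ with its coefficients frozen at $z$. By Alexandrov's theorem
\cite[Theorem A.2]{CIL}, a semiconvex function has a second-order Taylor expansion at almost
every point. Take a pair $(z_1,z')$ such that $w$ has one at $z_1$. For $\kappa>0$, let $\psi$
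be the Taylor polynomial plus $\kappa|\cdot-z_1|^2$, so that $\psi\ge w$ near $z_1$. Write
$k=k(t_1)$, $\ell=x'-x_1$ and $N=\nabla^2\psi(z_1)$.

The function $w+P(\cdot,z')$ has a minimum at $z_1$. Hence $\nabla\psi(z_1)=k\ell$, and
$N+kI$ is positive definite. Thus
\[
Q(h)=\min_{g\in\R^p}\,[\langle Ng,g\rangle+k|g-h|^2]
\]
is attained at $g=\Pi h$, where $\Pi=k(N+kI)^{-1}$. By the definition of $w$, the function
\[
\chi(t'+s,x'+h)=\psi(t_1+s,x_1+\Pi h)+P\big((t_1+s,x_1+\Pi h),(t'+s,x'+h)\big)
\]
touches $U$ from above at $z'$. Its derivatives there are
\[
\partial_t\chi=\partial_t\psi(z_1)-\tfrac12Kk|\ell|^2,\qquad
\nabla\chi=k\ell,\qquad \langle\nabla^2\chi\,h,h\rangle=Q(h).
\]
To bound $Q$ at a column of $\sigma(z')$, take for $g$ the corresponding column of
$\sigma(z)$. As $z'\in\Gamma$, we obtain
\begin{align*}
0&\le\Lambda\chi(z')+f(z')\\
&\le\Lambda^z\psi(z_1)+f(z')
+k\Big[-\tfrac12K|\ell|^2+|\ell|\,|\mu(z')-\mu(z)|+\tfrac12|\sigma(z')-\sigma(z)|^2\Big].
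\end{align*}
The point $(t',x_1)$ lies within $(C+2)b^{-1/2}$ of $z$. Passing through it, we see that both
differences of coefficients are at most $L|\ell|+r_b$, where $r_b\to0$ as $b\to\infty$,
uniformly in $z\in E_R$. By the choice of $K$, the bracket is at most $\frac32r_b^2$. Fix $b$
so that $\frac32ae^Kr_b^2\le\eta/2$. Letting $\kappa\to0$ gives
\[
\Lambda^zw(z_1)+f(z)\ge-\eta\qquad\text{for almost every }z_1\text{ with }|z_1-z|<\delta .
\]
We average this inequality against the mollifier. First derivatives commute with convolution,
because $w$ is Lipschitz. The second difference quotients of $w$ are bounded below, so by
Fatou's lemma each second directional derivative of $\phi$ is at least the average of that of
$w$. Since $\Lambda^z$ has constant coefficients,
$\Lambda\phi(z)=\Lambda^z\phi(z)\ge-f(z)-\eta$.
\end{proof}

Let $\phi$ be as in the lemma. Suppose that $Z_s\in E_R$ for $s<\rho$, and that the number of
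impulses up to $\rho$ has finite mean. With $Z^{(j)}$ denoting the state just before the
$j$th impulse, It\^o's formula gives
\begin{equation}\label{eq:ito}
\phi(z_0)=\E\Big[\phi(Z_\rho)-\int_{t_0}^\rho\Lambda\phi(Z_s)\,ds
+\sum_{\tau_j\le\rho}\big(\phi(Z^{(j)})-\phi(Z^{(j)}+\xi_j)\big)\Big].
\end{equation}

\begin{proposition}\label{prop:sub}
Every subsolution $U$ satisfies $U\le V$.
\end{proposition}

\begin{proof}
Fix $z_0$, $\eps>0$ and a control $u$ with $\sup_\rho J(u,\rho)<\infty$. By A.3, the number
of impulses up to $\tau_S$ has finite mean. Choose $R<\infty$ with
$\PP(\sup_s|X_s|\ge R)\le\eps$, and apply Lemma \ref{lem:smooth} with $\Gamma=\{U>G\}$. Below,
$o(1)$ refers to $\eta\to0$. By (ii) with $y=z'$, the inequality $U\le\M U$, and B.1,
\[
\phi(z)-\phi(z+\xi)\le\big(c(t',\xi)\wedge2\|U\|\big)+\eta\le c(t,\xi)+o(1),
\]
uniformly in $z\in E$ and $\xi\in\cZ$.

The set $\{U\ge G+\eps/2\}\cap E_{R+1}$ is a compact subset of $\Gamma\subset D$, and $D$ is
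open in $E$. For small $\eta$, (i) places $z'$ in this compact set whenever $z\in E_R$ and
$\phi(z)>G(z)+\eps$. So for small $\eta$ every such $z$ lies in $D$ and satisfies
$\Lambda\phi(z)+f(z)\ge-\eta$.

Let $\rho$ be the first time at which $\phi(Z_s)\le G(Z_s)+\eps$ or $|X_s|\ge R$. Before
$\rho$ the state is in $D$, so $\rho\le\tau_S$. By right-continuity, one of the two
inequalities holds at $\rho$. Now \eqref{eq:ito} gives
\begin{align*}
U(z_0)-\eta\le\phi(z_0)
&\le\E\Big[\int_{t_0}^\rho f(Z_s)\,ds+\sum_{\tau_j\le\rho}c(\tau_j,\xi_j)+\phi(Z_\rho)\Big]+o(1)\\
&\le\sup_{\rho'\in\cT}J(u,\rho')+(\|U\|+\|G\|+2)\eps+o(1).
\end{align*}
Let $\eta\to0$, then $\eps\to0$, and take the infimum over $u$.
\end{proof}

Near $E\setminus D$, player I can afford to do nothing. To quantify this, put
\[
\Delta(z)=\E\Big[\|f\|(\tau^z-t)+\sup_{t\le s\le\tau^z}|G(Z^z_s)-G(z)|\Big].
\]
This function is bounded, and
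\begin{equation}\label{eq:delta}
V\le G+\Delta,\qquad
\Delta(z)\to0\ \text{ uniformly in $z\in E_R$ as }\dist(z,E\setminus D)\to0 .
\end{equation}
The inequality comes from the control without impulses. For the limit, $\E[\tau^z-t]\to0$
uniformly, by B.2 and compactness or by B.3(b). It remains to use the standard estimate
$\E\sup_{t\le s\le (t+h)\wedge T}|Z^z_s-z|^2\le C_Rh$ and the uniform continuity of $G$ on
$E_{R+1}$.

\begin{proposition}\label{prop:super}
Every relaxed supersolution $W$ satisfies $V\le W$. Under B.3(b), for each $\gamma>0$ there is
moreover a Lipschitz function $\phi$ with $V-\gamma\le\phi\le W+\gamma$ on $E$.
\end{proposition}

\begin{proof}
Fix $z_0$ and an integer $n\ge1$. Put $\eps=n^{-2}$ and $C_0=2\|W\|+4$. Constants $C$ depend
only on $T,\lambda,\|f\|,\|G\|,\|W\|$. Choose $R$ such that $\PP(\sup_s|X_s|\ge R)\le1/n$ for
every control with at most $n$ impulses, each costing at most $C_0$. Under B.3(b) we take
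$R=\infty$. Under B.3(a) these impulses are bounded, and the usual moment estimate gives a
finite $R$.

Apply Lemma \ref{lem:smooth} to $-W$, with $-f$ in place of $f$ and
$\Gamma=D\cap\{W<(\M W)_*\}$, and change the sign of the result. We obtain $\phi\le W+\eta$
with $\|\phi\|\le\|W\|+1$, satisfying the mirror images of (i)--(iii). We take $\eta\le\eps$
small, in a way that depends on $z_0$ only through $R$.

\emph{The intervention region.} The functions
\[
g_\xi(z)=\phi(z+\xi)-\phi(z)+\big(c(t,\xi)\wedge C_0\big),\qquad\xi\in\cZ,
\]
are equicontinuous, so $\mathcal I=\{\inf_\xi g_\xi\le\eps\}$ is closed. Countably many of the
open sets $\{g_\xi<2\eps\}$ cover $\mathcal I$. Taking the first one that contains $z$ defines
a Borel map $\xi(z)$ on $\mathcal I$. Since $g_\xi(z)<2$ forces $c(t,\xi)<C_0$, we have
\begin{equation}\label{eq:jump}
c(t,\xi(z))<C_0,\qquad\phi(z+\xi(z))+c(t,\xi(z))<\phi(z)+2\eps\qquad(z\in\mathcal I).
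\end{equation}

Suppose that $W(z')\ge(\M W)_*(z')$. Then there are points $y$ arbitrarily close to $z'$, with
time coordinate $s$ say, and impulses $\xi$, such that $W(y+\xi)+c(s,\xi)<W(z')+\eta$. By
(ii), $\phi(z+\xi)-\phi(z)+c(s,\xi)<2\eta$, and we may assume $|s-t|<\eta$. For small $\eta$,
B.1 then gives $z\in\mathcal I$.

So $z\notin\mathcal I$ implies $W(z')<(\M W)_*(z')$. In that case $W(z')\ge G(z')$, and
$z'\in\Gamma$ if $\dist(z,E\setminus D)>\eta$. By (i), (iii) and \eqref{eq:delta}, for small
$\eta$ every $z\in E_R\setminus\mathcal I$ satisfies
\begin{equation}\label{eq:cont}
G(z)\le\phi(z)+\eps,\qquad
\begin{cases}
\Lambda\phi(z)+f(z)\le\eps&\text{if }\dist(z,E\setminus D)>\eta,\\
\Delta(z)\le\eps&\text{otherwise.}
\end{cases}
\end{equation}

\emph{The control.} Player I applies $\xi(z)$ whenever the state $z$ is in $\mathcal I$,
repeating at once if the new state is again in $\mathcal I$, up to a total of $n$ impulses.
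Let $\theta$ be the first time $s$ at which $n$ impulses have been made, or $|X_s|\ge R$, or
$\dist(Z_s,E\setminus D)\le\eta$. After $\theta$ he does nothing. Call this control $u$.
Before $\theta$ the state is in $D\cap(E_R\setminus\mathcal I)$, so $\theta\le\tau_S$. For
every stopping time $\rho\le\theta$, \eqref{eq:ito}, \eqref{eq:jump} and \eqref{eq:cont} give
\begin{equation}\label{eq:verif}
\E\Big[\int_{t_0}^\rho f(Z_s)\,ds+\sum_{\tau_j\le\rho}c(\tau_j,\xi_j)+\phi(Z_\rho)\Big]
\le\phi(z_0)+(T+2n)\eps\le\phi(z_0)+\frac Cn .
\end{equation}
Let $F$ be the event that $n$ impulses are made or that $|X_\theta|\ge R$. Taking
$\rho=\theta$ and using $c\ge\lambda$ bounds the mean number of impulses by $C$. Hence
$\PP(F)\le C/n$.

Now let $\rho\in\cT$ be arbitrary. Off $F$, \eqref{eq:cont} gives
$G(Z_{\rho\wedge\theta})\le\phi(Z_{\rho\wedge\theta})+\eps$ and $\Delta(Z_\theta)\le\eps$. By
the strong Markov property of the uncontrolled diffusion at $\theta$, and by \eqref{eq:verif},
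\[
J(u,\rho)\le J(u,\rho\wedge\theta)+\E\Delta(Z_\theta)\le\phi(z_0)+C/n .
\]
Thus $V(z_0)-C/n\le\phi(z_0)\le W(z_0)+1/n$, and $n\to\infty$ gives $V(z_0)\le W(z_0)$. Under
B.3(b) the function $\phi$ does not depend on $z_0$, which proves the second assertion.
\end{proof}

The last lemma is Perron's argument \cite{Ishii87}, \cite[Section 4]{CIL}, adapted to the two
obstacles.

\begin{lemma}\label{lem:perron}
There is a subsolution $U$ such that $U_*$ is a relaxed supersolution.
\end{lemma}

\begin{proof}
Let $U$ be the supremum of all subsolutions. The constant $-\|G\|$ is one, and $U\le V$ by
Proposition \ref{prop:sub}. So $U$ is bounded, and $U^*\le G$ off $D$ by \eqref{eq:delta}.

\emph{$U$ is a subsolution.} For fixed $\xi$, the inequality $U(z)\le U(z+\xi)+c(t,\xi)$
passes to suprema and to upper envelopes. Hence $U^*\le\M U^*$. Let $\psi$ touch $U^*$ from
above at a point $z$ with $U^*(z)>G(z)$. Adding $|\cdot-z|^4$, we may assume that the contact
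is strict. Choose subsolutions $U_i$ and points $y_i\to z$ with $U_i(y_i)\to U^*(z)$. Let
$z_i$ maximise $U_i-\psi$ over a small closed ball about $z$ in $E$. Strict contact gives
$z_i\to z$ and $U_i(z_i)\to U^*(z)$. For large $i$ we thus have $U_i(z_i)>G(z_i)$, and so
$\Lambda\psi(z_i)+f(z_i)\ge0$. In the limit $\Lambda\psi(z)+f(z)\ge0$. Therefore $U^*$ is a
subsolution, and $U=U^*$ by maximality.

\emph{$W=U_*$ is a relaxed supersolution.} First, $U\ge\min(G,\M U)$. If this failed at a
point, raising $U$ to $\min(G,\M U)$ at that single point would give a larger subsolution,
since $\M$ is monotone. It follows that $W\ge\min(G,(\M W)_*)$. So $W(z)\ge G(z)$ whenever
$W(z)<(\M W)_*(z)$.

Suppose that such a point $z$ lies in $D$, and that some $\psi$ touches $W$ from below at $z$
with $\Lambda\psi(z)+f(z)>0$. Put $\psi_\delta=\psi+\delta-|\cdot-z|^4$. For small $r$ and
small $\delta\in(0,(r/2)^4)$, the ball of radius $r$ about $z$ in $E$ lies in $D$, and on it
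\[
\psi\le U,\qquad\Lambda\psi_\delta+f>0,\qquad\psi_\delta<\M W\le\M U .
\]
Let $\widetilde U$ be $\max(U,\psi_\delta)$ on this ball and $U$ elsewhere. It equals $U$ at
distance at least $r/2$ from $z$, so it is upper semicontinuous. Also
$\widetilde U\le\M U\le\M\widetilde U$. A function that touches $\widetilde U$ from above
touches $U$ or $\psi_\delta$ from above at the same point. So $\widetilde U$ is a subsolution.
But $\psi_\delta(z)=U_*(z)+\delta$, so $\widetilde U>U$ somewhere, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
The bounds $U\le V\le W$, and with them uniqueness, are Propositions \ref{prop:sub} and
\ref{prop:super}. For the function $U$ of Lemma \ref{lem:perron} these propositions give
$U\le V\le U_*\le U$. Hence $V$ is continuous, and is both a subsolution and a relaxed
supersolution.

It remains to check that $\M V$ is continuous. Fix $\xi_0\in\cZ$ and
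$r>\max_tc(t,\xi_0)+2\|V\|$. Then $\M V$ is the infimum of the functions
$V(z+\xi)+(c(t,\xi)\wedge r)$ over those $\xi$ with $\inf_tc(t,\xi)\le r$. Under B.3(a) these
$\xi$ form a bounded set. Under B.3(b), Proposition \ref{prop:super} with $W=V$ shows that $V$
is uniformly continuous. In both cases the family is locally equicontinuous, so its infimum
is continuous.
\end{proof}

\section{Appendix}

The examples below satisfy A.1--A.3. As required in \cite{Mguni}, $f$ and $G$ are Lipschitz,
and $c$ is subadditive in $\xi$ and nonincreasing in $t$. In all of them $\sigma=0$ and
$\cZ=\R^p$. Each of the first three violates exactly one of B.1--B.3 and has a value that is
discontinuous inside $D$, hence is not a viscosity solution.

\begin{example}[Without B.1]\label{ex:1}
Let $A=\R$, $\mu=f=0$, $G(x)=4(|x|\wedge1)$ and $c(t,\xi)=1+1_{\{t<T/2\}}+|\xi|$. From $x=1$,
player I can jump to $0$ at once, and player II can stop at once. These two choices show that
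$V(t,1)=2+1_{\{t<T/2\}}$.
\end{example}

\begin{example}[Without B.2]\label{ex:2}
Let $A=\R^2\setminus\{0\}$, $\mu=(1,0)$, $f=1$, $G=0$ and $c(t,\xi)=T+|\xi|$. Impulses never
pay, so $V(z)=\tau^z-t$. Thus $V(0,(-T/2,h))$ equals $T/2$ for $h=0$ and $T$ for $h\ne0$.
\end{example}

\begin{example}[Without B.3]\label{ex:3}
Let $T=2$, $A=\R$, $\mu(x)=x$, $f=0$, $c=1$, and
\[
G(x)=2\wedge\dist\Big(x,\ \bigcup_{n\ge1}[10^n,\,10^ne-4]\Big).
\]
For $t>1$, a jump to $10^n$ with $n$ large keeps $G=0$ until $T$. So $V(t,0)\le1$.

From $(1,0)$, however, $H^u$ reaches $2$ on every path. This is clear if there is no impulse
at time $1$, or if there are at least two impulses in all. Otherwise the state jumps to some
$y$ at time $1$ and then sweeps the segment from $y$ to $ey$. This segment fits in none of the
components $(10^n-1,\,10^ne-3)$ of $\{G<1\}$. Stopping when $H^u\ge2$ gives $V(1,0)\ge2$.
\end{example}

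The last example explains the convention in Definition \ref{def:strat}.

\begin{example}\label{ex:4}
Let $T=1$, $A=\R$, $\mu=0$, $c=1$, $f(x)=2(x^+\wedge1)$, $G=2-f$ and $z_0=(0,0)$. If there is
no impulse at time $0$, then $H^u_0=2$. If the only impulse is at time $0$, then $H^u_1=3$.
With two or more impulses, $H^u_1\ge2$. So stopping when $H^u\ge2$ guarantees $2$ to player
II. If player I could answer each $\rho$ with the impulse $\xi=1$ at time $\rho$, he would pay
only $1$, and $V^-$ would differ from $V^+$.
\end{example}

\section{Conclusion}

Under A.1--A.3, the game has a value because controls can be pasted and the payoff process is
right-continuous. Neither the Markov property nor the shape of the region plays a part. Under
the further conditions B.1--B.3, verification with smoothed semicontinuous functions and
Perron's argument give continuity, the viscosity property and uniqueness together. The
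smoothing lemma uses the fact that impulses are translations, so more general impulse response
functions would need a further argument.

\end{document}
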